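# On the Number of Switchings Needed in the Level-Set Test for Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clarke, Hiriart-Urruty and Ledyaev proved that a control is globally optimal in a free-endpoint problem if every relaxed control with the same payoff satisfies a nondegenerate maximum principle. We determine how far this test can be reduced to ordinary controls with few switchings. Consider a system in $\mathbb R^n$ which is $C^1$ in the state and satisfies the usual growth condition, with a compact control set and a terminal payoff which is differentiable or convex. A control with at most $N\ge1$ switchings is optimal among all such controls if the test is passed by the members of its level set having at most $N+2n-2$ switchings. For all $n\ge2$ and $N\ge1$, and for each of the two classes of payoffs, we construct examples with $C^\infty$ dynamics in which $N+2n-3$ switchings are not enough. For maxima of $k$ continuously differentiable functions the exact number is $N+2\min\{k,n-1\}$. It follows that, at any level above the minimum, piecewise constant controls suffice for the global test, whether or not the attainability set is closed. An example shows that this last statement fails in Hilbert space.

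**Key words:** Optimal control, Pontryagin maximum principle, Global optimality, Level sets, Number of switchings

## 1. Introduction

We are given the control system

$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=x_0\in\mathbb R^n, \tag{1.1}$$

on a fixed interval $[0,T]$. A *control* is a measurable function with values in a compact set $\mathbb U\subset\mathbb R^l$, which need not be convex.

PROBLEM $(\mathcal P)$. *Find a control which maximizes the payoff $J(u)=g(x(T))$.*

Put $H(p,x,u)=\langle p,f(x,u)\rangle$. A control and a vector $q$ determine an adjoint arc by

$$\dot p(t)=-H'_x(p(t),x(t),u(t)),\qquad p(T)=q. \tag{1.2}$$

According to the Pontryagin maximum principle, an optimal control satisfies, with $q=g'(x(T))$,

$$H(p(t),x(t),u(t))=\max_{b\in\mathbb U}H(p(t),x(t),b)\quad\text{for a.a. }t. \tag{1.3}$$

This relation is called *nondegenerate* if

$$\max_{b\in\mathbb U}H(p(t),x(t),b)\not\equiv\min_{b\in\mathbb U}H(p(t),x(t),b)\quad\text{on }[0,T]. \tag{1.4}$$

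Clarke, Hiriart-Urruty and Ledyaev (1998) obtained a sufficient condition from these two relations. If $g$ is differentiable, and (1.3), (1.4) hold for every relaxed control having the same payoff as a given candidate, then the candidate is a global maximizer. They point out that the need to inspect a whole level set limits the use of their test, and that one would like to have fewer conditions to check.

We ask how small the inspected part can be, measuring its size by the number of switchings. Let $S_N$ be the set of piecewise constant controls with at most $N$ switchings. Suppose that a candidate in $S_N$ is beaten by another control in $S_N$. Must an ordinary control on the level set of the candidate fail the test, and how many switchings may such a witness need? The exact worst-case answers for $N\ge1$ and $n\ge2$ are as follows.

| Payoff $g$ | Switchings needed by a witness |
|---|---|
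| continuously differentiable | $N+2$ |
| maximum of $k$ functions of class $C^1$ | $N+2\min\{k,n-1\}$ |
| convex | $N+2n-2$ |
| differentiable, as in Clarke et al. (1998) | $N+2n-2$ |
| differentiable, with the state in a Hilbert space | no finite number suffices |

For nonsmooth $g$, the test is applied to every subgradient $q$. The dimension-free bound in the first line relies on (1.3) being checked exactly. If any fixed positive tolerance is allowed in the integrated form of (1.3), then $N+2n-3$ switchings can be insufficient even for convex $C^\infty$ payoffs.

Level-set conditions for convex maximization go back to Strekalovskii (1990), who applied them to optimal control in Strekalovskii (1995). Hiriart-Urruty and Ledyaev (1996) treated convex and tangentially convex functions on a convex set, using only feasible points of the level set. Clarke et al. (1998) obtain the required convexity by relaxation, and they state the version for ordinary controls under the assumption that the attainability set is closed. Without an existence assumption, even the only control satisfying the maximum principle may fail to be optimal (Coron et al., 2026, Example 3.2). We shall see that the level-set test needs no such assumption. We know of no earlier upper or lower bound on the number of switchings in this test.

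Our upper bound uses a classical idea from controllability theory: new arcs are added until the end-point map has maximal rank with respect to the switching times (Krener, 1974; Sussmann, 1976). Extra switchings serve a related purpose in Olivier et al. (2017). Here the new arcs must be inserted without leaving the level set, and their number must be counted exactly. The interlaced supports in our examples resemble those used by Stromquist and Woodall (1985) for sets on which several measures agree, where the count $2n-2$ also occurs.

## 2. Basic assumptions and main theorems

The assumptions on the dynamics are those of Clarke et al. (1998).

HYPOTHESIS A. *The functions $f$ and $f'_x$ are continuous on $\mathbb R^n\times\mathbb U$, and $\langle x,f(x,u)\rangle\le C(1+|x|^2)$ for some constant $C$.*

For the payoff we use a form of tangential convexity (see Pshenichnyi, 1971; Hiriart-Urruty and Ledyaev, 1996).

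HYPOTHESIS B. *For each $x$ there is a nonempty compact convex set $\partial g(x)$ such that*

$$g(x+h)=g(x)+\max_{q\in\partial g(x)}\langle q,h\rangle+o(|h|)\quad\text{as }h\to0. \tag{2.1}$$

Such a function is continuous. The hypothesis holds for differentiable functions, with $\partial g(x)=\{g'(x)\}$, and for finite convex functions, with the usual subdifferential. It also holds for a maximum of finitely many $C^1$ functions, with the convex hull of the active gradients.

The test consists of two conditions on a control $u$.

**C1.** *The relation (1.3) holds for every $q\in\partial g(x(T))$.*

**C2.** *The relation (1.4) holds for every $q\in\partial g(x(T))$.*

Write $\mathcal L(c)=\{u:J(u)=c\}$. Our first theorem gives the lower bounds. Parts (a) and (b) show that neither condition can be checked on fewer switchings, even if the other is checked on all of $\mathcal L(c)$.

THEOREM 2.1. *Let $n\ge2$ and $N\ge1$. For each of (a), (b), (c) there is a problem in $\mathbb R^n$ with $\mathbb U=\{0,1\}$, bounded $C^\infty$ vector fields, and controls $\bar u,\hat u\in S_N$ satisfying $J(\bar u)=0<J(\hat u)$, which has the stated properties.*

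*(a) Given $1\le k\le n-1$, the payoff $g$ is the maximum of $k$ convex $C^\infty$ functions. Condition C2 holds on $\mathcal L(0)$, and C1 holds on $\mathcal L(0)\cap S_{N+2k-1}$.*

*(b) The payoff $g$ is differentiable and locally Lipschitz. Condition C1 holds on $\mathcal L(0)$, and C2 holds on $\mathcal L(0)\cap S_{N+2n-3}$.*

*(c) Given $\varepsilon>0$, the payoff $g$ is convex and $C^\infty$, $J(\hat u)=1$, and along every control in $\mathcal L(0)\cap S_{N+2n-3}$*

$$\int_0^T\big(\max_{\mathbb U}H-H\big)\,dt\le\varepsilon,\qquad \int_0^T\big(\max_{\mathbb U}H-\min_{\mathbb U}H\big)\,dt\ge\frac12 .$$

*The system and a Lipschitz constant of $g$ are independent of $\varepsilon$.*

The bounds in (a) and (b) are exact.

THEOREM 2.2. *Let Hypotheses A and B hold, let $N\ge1$, and suppose that $J(\bar u)\le c$ for some $\bar u\in S_N$. Put $\kappa=2n-2$, or $\kappa=2\min\{k,n-1\}$ if $g$ is the maximum of $k$ functions of class $C^1$. If C1 and C2 hold on $\mathcal L(c)\cap S_{N+\kappa}$, then $J\le c$ on $S_N$.*

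COROLLARY 2.1. *Let Hypotheses A and B hold and let $c>\inf J$. If every piecewise constant control in $\mathcal L(c)$ satisfies C1 and C2, then no ordinary or relaxed control has payoff greater than $c$.*

*Proof.* Under Hypothesis A every relaxed trajectory is a uniform limit of ordinary trajectories (Warga, 1972), and hence of trajectories of piecewise constant controls. If the conclusion failed, some $S_N$ would contain controls with payoffs on both sides of $c$. This contradicts Theorem 2.2. □

For differentiable $g$, a relaxed control satisfying (1.3) and (1.4) is not a global minimizer, since a minimizer would also minimize $H$. Thus Corollary 2.1 contains the sufficiency theorem of Clarke et al. (1998). The corollary does not mention the dimension, but it depends on the dimension being finite.

THEOREM 2.3. *There is a problem with state in a separable Hilbert space, $\mathbb U=\{0,1\}$, bounded Lipschitz $C^\infty$ vector fields and a Fréchet differentiable payoff, which has the following property. For some $\bar u\in S_1$, every piecewise constant control in $\mathcal L(J(\bar u))$ satisfies C1 and C2, although $J(\bar u)$ lies strictly between the payoffs of the two constant controls.*

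The systems in Theorem 2.1 are not analytic, and we do not determine the exact bound for analytic systems. Linear growth in $n$ occurs already for a chain of integrators.

PROPOSITION 2.1. *Consider $\dot x_1=u$, $\dot x_i=x_{i-1}$ $(2\le i\le n)$, with $x_0=0$, $T=1$ and $\mathbb U=\{-1,1\}$. There is a convex $g$ such that the constant controls $-1$ and $1$ have payoffs $1$ and $2$, while C1 and C2 hold on $\mathcal L(1)\cap S_{n-1}$.*

*Proof.* We have $\langle q,x(1)\rangle=\int_0^1\sigma_qu\,dt$, where the switching function $\sigma_q$ defines a linear isomorphism $q\mapsto\sigma_q$ onto the polynomials of degree less than $n$. The closed convex hull $K$ of the attainability set is therefore the unit ball of a norm. Put

$$g(x)=\|x\|_K+\max\{x_1,0\}^2.$$

A control in $S_{n-1}$ is the sign of some nonzero $\sigma_q$, so it has $\|x(1)\|_K=1$. This gives the payoffs of the constant controls. If such a control lies in $\mathcal L(1)$, then $x_1(1)\le0$, and every $q\in\partial g(x(1))$ is a nonzero outer normal to $K$ at $x(1)$. Hence $\sigma_q\not\equiv0$ and $u=\operatorname{sign}\sigma_q$ almost everywhere. □

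## 3. Proof of the lower bounds

### 3.1. The system

Fix $1\le k\le n-1$. The state is $(\theta,z_1,\dots,z_k)$, completed by constant coordinates if $k<n-1$.

Let $\chi\in C^\infty(\mathbb R)$ be positive on $(0,1)$, zero elsewhere, and have integral $1$. For $i=0,\dots,N+2k$, call the interval $(i,i+1)$ *cell* $i$, put $\chi_i(\theta)=\chi(\theta-i)$, and let $\pi_i\in\{0,1\}$ be the parity of $i$. Let $G$ consist of all these indices except $1,3,\dots,2k-1$. Starting from the origin, consider

$$\dot\theta=f_0(\theta,u):=\Big(1+\sum_{i\in G}\chi_i(\theta)|u-\pi_i|\Big)^{-1},\qquad \dot z_j=\chi_{2j-1}(\theta)\,u, \tag{3.1}$$

with $u\in\{0,1\}$ and $T=2(N+2k+1)$.

The map $t\mapsto\theta(t)$ is increasing and bi-Lipschitz, so we may regard $u$ as a function of $\theta$. Crossing a cell takes time at most $2$, so all cells are crossed. We use the terminal coordinate $y=T-\theta$. At time $T$,

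$$y=\sum_{i\in G}\int\chi_i|u-\pi_i|\,d\theta\ge0,\qquad z_j=\int\chi_{2j-1}u\,d\theta\ge0. \tag{3.2}$$

Let $\hat u$ equal $0$ for $\theta<2k+1$, equal $\pi_i$ in each later cell $i$, and keep its last value afterwards. It has $N$ switchings and gives $y=0$, $z=0$. Let $\bar u$ be obtained by omitting the last switching. It gives $y=1$, $z=0$.

An adjoint arc has the form $p=(p_0,-\lambda)$ with $\lambda\in\mathbb R^k$ constant, and

$$H=p_0f_0-u\sum_j\lambda_j\chi_{2j-1}(\theta),\qquad \dot p_0=-p_0\,\partial_\theta f_0+u\sum_j\lambda_j\chi'_{2j-1}(\theta). \tag{3.3}$$

LEMMA 3.1. *Let $u$ be a control with terminal values $y,z$.*

*(i) If $y<1$ and all $z_j>0$, then $u\notin S_{N+2k-1}$.*

*(ii) If $p(T)=(0,-\lambda)$, where $\lambda_j\ge0$ and $\lambda_jz_j=0$ for all $j$, then (1.3) holds. If moreover $\lambda\ne0$, then (1.4) holds.*

*(iii) If $p_0(T)>0$, then in the last cell $H$ has the unique maximizer $\pi_{N+2k}$. In particular, (1.4) holds.*

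*Proof.* (i) By (3.2), the control takes the value $\pi_i$ on a set of positive measure in every cell $i$. These $N+2k+1$ values alternate.

(ii) Whenever $\lambda_j>0$, the control vanishes almost everywhere in cell $2j-1$. Hence the equation for $p_0$ is homogeneous, and $p_0\equiv0$. The maximum of $H$ is then $0$ and is attained at $u(t)$. The minimum is $-\sum_j\lambda_j\chi_{2j-1}(\theta(t))$.

(iii) For $\theta\ge2k$ the equation for $p_0$ is homogeneous. There $p_0>0$ and $H=p_0f_0$. □

### 3.2. Convex payoffs

Choose a convex $C^\infty$ function $\varphi$ with bounded first and second derivatives such that $\varphi(0)=1$, $\varphi>0$ on $(-\infty,1)$, and $\varphi=0$ on $[1,\infty)$. Then $\varphi'<0$ on $(-\infty,1)$.

*Proof of Theorem 2.1(a).* Put

$$g=\max_{1\le j\le k}\big(\varphi(y)-z_j\big). \tag{3.4}$$

Then $J(\bar u)=0$ and $J(\hat u)=1$. On $\mathcal L(0)$ we have $\min_jz_j=\varphi(y)$.

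If $y\ge1$, then $\varphi'(y)=0$ and the active indices are those with $z_j=0$. Every subgradient has the form in Lemma 3.1(ii), with $\sum\lambda_j=1$, so C1 and C2 hold.

If $y<1$, then all $z_j$ are positive, so the control is not in $S_{N+2k-1}$. In this case $p_0(T)=-\varphi'(y)>0$ for every subgradient, and Lemma 3.1(iii) gives C2. □

*Proof of Theorem 2.1(c).* Take $k=n-1$ and, for $0<\eta<1$,

$$g_\eta=\varphi(y)+\eta\log\Big(\frac1k\sum_je^{-z_j/\eta}\Big).$$

These functions are smooth, convex and uniformly Lipschitz. They give $J(\bar u)=0$ and $J(\hat u)=1$. The terminal condition for the adjoint arc is

$$p_0(T)=-\varphi'(y),\qquad \lambda_j=e^{-z_j/\eta}\Big/\sum_ie^{-z_i/\eta}.$$

With $g$ as in (3.4), we have $g-\eta\log k\le g_\eta\le g$. Hence a control in $\mathcal L(0)$ satisfies

$$0\le\varphi(y)-\min_jz_j\le\eta\log k.$$

If it belongs to $S_{N+2k-1}$, then Lemma 3.1(i) forces $\min_jz_j=0$. Consequently $\varphi(y)\le\eta\log k$ and $\lambda_jz_j\le z_je^{-z_j/\eta}\le\eta$.

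Since $\varphi$ and $\chi$ are nonnegative with bounded second derivatives, $|\varphi'|\le C\sqrt\varphi$ and $|\chi'|\le C\sqrt\chi$. Thus $p_0(T)=O(\sqrt\eta)$, and by the Cauchy–Schwarz inequality

$$\lambda_j\int_0^T|\chi'_{2j-1}(\theta)|u\,dt\le C\lambda_j\sqrt{z_j}\le C\sqrt\eta .$$

Gronwall's lemma applied to (3.3) gives $p_0=O(\sqrt\eta)$, uniformly in $t$ and in the control. The two integrals in (c) are therefore $\sum\lambda_jz_j+O(\sqrt\eta)=O(\sqrt\eta)$ and $1+O(\sqrt\eta)$. It remains to take $\eta$ small. □

One more switching removes this difficulty. Postpone the last switching of $\hat u$ so that $y=1/2$, and put one pulse in each cell $2j-1$ so that $z_j=\varphi(1/2)$. The resulting control lies in $\mathcal L(0)\cap S_{N+2n-2}$ for every $\eta$. Its adjoint arc does not depend on $\eta$, and by Lemma 3.1(iii) it violates (1.3) by a fixed amount.

### 3.3. Differentiable payoffs

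We replace the corners of (3.4) by a level surface with cusps. On $\mathbb R\times\mathbb R^m$ put

$$R_m(y,z)=1-y-\sum_{i=1}^m\sqrt{|z_i|},$$

and let $e_j$ be the unit vector in the direction of $z_j$.

In a Euclidean or separable Hilbert space, every closed set is the zero set of a nonnegative $C^\infty$ function with gradient bounded by $1$. To obtain one, write the complement as a countable union of balls and add small multiples of bump functions. Given a continuous function $R$, apply this to $\{R\le0\}$ and $\{R\ge0\}$ and subtract. The result is a $C^\infty$ function $\phi_R$ with

$$\operatorname{sign}\phi_R=\operatorname{sign}R,\qquad \phi_R'=0\ \text{ on }\{R=0\}. \tag{3.5}$$

LEMMA 3.2. *For $1\le j\le m$ there is a differentiable function $\psi_{m,j}$ on $\mathbb R^{1+m}$, with gradient bounded by an absolute constant, which has the following properties on the set where all $z_i\ge0$.*

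*(i) $\psi_{m,j}\ge0$.*

*(ii) At a point where $R_m\ge0$ one has $\psi_{m,j}=0$. The gradient at such a point is $e_j$ if $R_m=z_j=0$, and is $0$ otherwise.*

*Proof.* Write $x=(y,z)$ and $\tilde R=R_m+\sqrt{|z_j|}$. Define

$$Z=\{z_j=0,\ \tilde R=0\},\qquad D=\{z_j\le\max\{\tilde R,0\}^2\},\qquad h(x)=\operatorname{dist}(x,D)+\min\{z_j,0\}.$$

The sets $Z$ and $D$ are closed, and $h$ is $2$-Lipschitz. We claim that, for each fixed $x^0\in Z$,

$$h(x)=z_j+O(|x-x^0|^2)\quad\text{as }x\to x^0. \tag{3.6}$$

The terms $-\sqrt{|z_i|}$ with $z_i^0\ne0$ are Lipschitz near $x^0$. The others are nonpositive and vanish at $x^0$. Hence $\tilde R(x)\le K|x-x^0|$ near $x^0$, with $K$ depending on $x^0$.

If $z_j\le0$, then $h(x)=z_j$. If $z_j>0$, then $h(x)\le z_j$, because $D$ contains the hyperplane $z_j=0$. A point $x'\in D$ nearest to $x$ satisfies $|x'-x^0|\le2|x-x^0|$, so

$$h(x)\ge z_j-z_j'\ge z_j-4K^2|x-x^0|^2.$$

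This proves (3.6).

Let $\zeta\ge0$ be smooth, with zero set $Z$ and $|\zeta'|\le1$. Mollification and a partition of unity give a smooth function $\tilde h$ on the complement of $Z$ with $|\tilde h-h|\le\zeta/2$ and $|\tilde h'|\le3$. Fix a smooth nondecreasing $\Theta$ with $\Theta(s)=0$ for $|s|\le1$ and $\Theta(s)=s$ for $|s|\ge2$. Set

$$\psi=\zeta\,\Theta(\tilde h/\zeta)\ \text{ off }Z,\qquad\psi=0\ \text{ on }Z.$$

Off $Z$ this function is smooth. With $s=\tilde h/\zeta$, its gradient $\Theta'(s)\tilde h'+(\Theta(s)-s\Theta'(s))\zeta'$ is bounded by an absolute constant. Near $x^0\in Z$ we have $|\psi-h|\le C\zeta=O(|x-x^0|^2)$. By (3.6), $\psi$ is differentiable at $x^0$ with gradient $e_j$.

Now let all $z_i\ge0$ and $x\notin Z$. Then $h\ge0$, so $s\ge-1/2$ and $\psi\ge0$. If also $R_m\ge0$, then $x\in D$ and $h=0$. In that case $|s|\le1/2$, so $\psi$ vanishes near $x$. Since $Z=\{R_m=z_j=0\}$, the function $\psi_{m,j}=\psi$ has the required properties. □

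*Proof of Theorem 2.1(b).* Use (3.1) with $k=n-1$, and put

$$g=\phi_{R_k}-\sum_{j=1}^k\psi_{k,j}.$$

By (3.5) and Lemma 3.2, the functions $g$ and $R_k$ have the same sign on the attainability set. Thus $J(\bar u)=0<J(\hat u)$. At the endpoint of any control in $\mathcal L(0)$,

$$g'=-\sum_{j:\,z_j=0}e_j .$$

Lemma 3.1(ii) gives C1. It also gives C2, unless all $z_j$ are positive. In that case $R_k=0$ implies $y<1$, and the control is not in $S_{N+2n-3}$. □

*Proof of Theorem 2.3.* Let $T=1$ and $I_j=(1-2^{1-j},1-2^{-j})$ for $j\ge1$. Choose smooth functions $b_j$, positive on $I_j$ and zero elsewhere, whose derivatives of orders $0,\dots,j$ are bounded by $2^{-j}$. Then $(b_j)$ is a compactly supported $C^\infty$ map into $\ell^2$, and $c_j:=\int b_j\le2^{-j}$. In $\mathbb R^2\times\ell^2$ consider, starting from the origin,

$$\dot\theta=1,\qquad\dot y=2u,\qquad\dot\xi_j=b_j(\theta)u.$$

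Put $z_j=\xi_j(c_j-\xi_j)$. Since $z_j\le c_j^2/4$ on the whole space, the function

$$R=1-y-\sum_{j\ge1}\sqrt{\max\{z_j,0\}}$$

is continuous. Define

$$g=\phi_R-\sum_{m\ge1}2^{-m}\psi_{m,m}(y,z_1,\dots,z_m).$$

Each term of the series is Fréchet differentiable and vanishes at the origin. The series of derivatives converges uniformly on bounded sets. Hence $g$ is Fréchet differentiable and may be differentiated term by term.

At the endpoint of a control we have $z_j\ge0$, with equality exactly when the control is almost everywhere constant on $I_j$. Also $R_m\ge R$ for all $m$. By Lemma 3.2, $g$ and $R$ have the same sign at such points. The constant controls $0$ and $1$ give $R=1$ and $R=-1$. The control $\bar u$ equal to $1$ on $[0,1/2)$ and to $0$ afterwards gives $R=0$.

Let $u\in\mathcal L(0)$ be piecewise constant. It is constant near $t=1$, so the set $A=\{m:R_m=z_m=0\}$ contains all large $m$. By (3.5) and Lemma 3.2(ii), the coefficient of the control in $H$ is

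$$\sigma(t)=-\sum_{m\in A}2^{-m}\big(c_m-2\xi_m(1)\big)b_m(t).$$

For $m\in A$, either $u=0$ on $I_m$ and $\sigma<0$ there, or $u=1$ on $I_m$ and $\sigma>0$ there. Elsewhere $\sigma=0$. Thus C1 and C2 hold. □

The test with relaxed controls does reject this candidate. A suitable constant mixture of $0$ and $1$ gives $R=0$ with all $z_j>0$. There $g'=0$, so (1.4) fails.

## 4. Proof of the upper bound

Write $x_u$ for the trajectory of $u$, and put $F(u)=x_u(T)$. Convergence of controls is understood in the metric $d(u,v)=\operatorname{meas}\{t:u(t)\ne v(t)\}$. Piecewise constant controls are taken right-continuous on $[0,T)$ and continuous at $T$.

Let $\Phi_u(t)$ be the transition matrix from time $t$ to time $T$ of the equation $\dot\xi=f'_x(x_u,u)\xi$. For $a,b\in\mathbb U$ put

$$W_u(t;a,b)=\Phi_u(t)\big[f(x_u(t),b)-f(x_u(t),a)\big].$$

The solution of (1.2) is $p=\Phi_u^*q$, so

$$\langle q,W_u(t;a,b)\rangle=H(p(t),x_u(t),b)-H(p(t),x_u(t),a). \tag{4.1}$$

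We need the usual first-order expansion, with a remainder measured by

$$\rho(v)=\int_0^T|f(x_u,v)-f(x_u,u)|\,dt=O(d(u,v)).$$

LEMMA 4.1. *As $v\to u$, we have $\Phi_v\to\Phi_u$ and $W_v\to W_u$ uniformly, and*

$$\max_t|x_v-x_u|=O(\rho(v)),\qquad F(v)-F(u)=\int_0^TW_u(t;u(t),v(t))\,dt+o(\rho(v)). \tag{4.2}$$

*In particular, $J$ is continuous.*

*Proof.* All trajectories stay in one ball. The difference $\delta=x_v-x_u$ satisfies

$$\dot\delta=A_v\delta+f(x_u,v)-f(x_u,u),\qquad A_v=\int_0^1f'_x(x_u+s\delta,v)\,ds.$$

The matrices $A_v$ are uniformly bounded, which gives the first estimate. Both $A_v$ and $f'_x(x_v,v)$ then converge in $L^1$ to $f'_x(x_u,u)$, so their transition matrices converge uniformly. Variation of constants gives the second estimate. □

For piecewise constant $u$, define

$$E(u)=\operatorname{span}\{W_u(t;u(t-),u(t+)):t\text{ is a switching time of }u\}.$$

Suppose that $u$ satisfies C1, and put $Q=\partial g(F(u))$. By continuity, both one-sided values of $u$ maximize $H$ at a switching time. Hence

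$$E(u)\subset Q^\perp. \tag{4.3}$$

The proof will raise $\dim E(u)$ along the level set, at a price of two switchings for each dimension after the first.

LEMMA 4.2. *Let $u$ be piecewise constant and let $u_i\to u$, with all $u_i$ in one set $S_M$. Suppose that $u_i(t_i)=a$ and $u_i(t_i')=b$, where $t_i,t_i'\to t$. Then $W_u(t;a,b)$ is a limit of vectors from $E(u_i)$. In particular, every vector of $E(u)$ is such a limit.*

*Proof.* Add the vectors $W_{u_i}$ of the switchings met on the way from $t_i$ to $t_i'$, each oriented in that direction. There are at most $M$ terms. Replacing each of them by $W_u(t;\cdot,\cdot)$ with the same two control values changes the sum by $o(1)$. The new sum telescopes to $W_u(t;a,b)$.

For the last assertion, convergence in $d$ implies that $u_i$ takes each of the values $u(t-)$ and $u(t+)$ at points tending to $t$. □

LEMMA 4.3. *Let a piecewise constant $u$ satisfy C1 and C2, and let $P$ be a nonempty subset of $Q=\partial g(F(u))$. There are $r\ge1$ distinct non-switching times $\tau_j\in(0,T)$, avoiding any prescribed finite set, and values $b_j\in\mathbb U$ with the following properties. The vectors $w_j=W_u(\tau_j;u(\tau_j),b_j)$ are linearly independent modulo $P^\perp$, and their sum $w$ satisfies*

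$$\langle q,w\rangle\le0\ \text{ on }Q,\qquad\langle q,w\rangle<0\ \text{ on }P.$$

*Proof.* Suppose that $w_1,\dots,w_{j-1}$ have been chosen and that some $q_j\in P$ is orthogonal to all of them. For this $q_j$, the two sides of (1.4) differ on a nonempty open set of times. By C1 and (4.1), we can choose $\tau_j$ and $b_j$ with $\langle q_j,w_j\rangle<0$.

The matrix $(\langle q_i,w_j\rangle)$ is triangular with nonzero diagonal. This proves independence modulo $P^\perp$, and shows that the process stops with $r\le\dim\operatorname{span}P$. At that point no $q\in P$ is orthogonal to all the $w_j$. By C1, $\langle q,w_j\rangle\le0$ for all $q\in Q$ and all $j$, which gives the two inequalities. □

Given these data, a control $v$ and a small $\alpha\ge0$, let $v^\alpha$ equal $b_j$ on $[\tau_j,\tau_j+\alpha)$ for each $j$, and equal $v$ elsewhere. This operation adds at most $2r$ switchings, and it is continuous in $(v,\alpha)$.

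Let $B_M$ be the set of controls in $\mathcal L(c)\cap S_M$ which are limits of controls $v\in S_M$ with $J(v)>c$.

LEMMA 4.4. *In the setting of Lemma 4.3, suppose that $v_i\in S_M$, $v_i\to u$, $\alpha_i\to0$, and*

$$J(v_i)>c>J(v_i^{\alpha_i}).$$

*Then there are $\alpha_i'\in(0,\alpha_i)$ such that the controls $u_i=v_i^{\alpha_i'}$ belong to $B_{M+2r}$ and tend to $u$. Every vector of $E(u)+\operatorname{span}\{w_1,\dots,w_r\}$ is a limit of vectors from $E(u_i)$.*

*Proof.* Let $\alpha_i'$ be the first zero of $\alpha\mapsto J(v_i^\alpha)-c$. This gives the first assertion. We have $u_i(\tau_j)=b_j$, and $u_i$ takes the value $u(\tau_j)$ at points tending to $\tau_j$. Lemma 4.2 gives the second assertion. □

Lemma 4.4 applies, with $P=Q$, to every $u\in B_M$ satisfying C1 and C2. Indeed, by (2.1), (4.2) and the compactness of $Q$,

$$J(u^\alpha)=c+\alpha\max_{q\in Q}\langle q,w\rangle+o(\alpha)<c \tag{4.4}$$

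for small $\alpha>0$. One first chooses $\alpha_i\downarrow0$, and then $v_i\in S_M$ with $J(v_i)>c$ sufficiently close to $u$.

The next lemma supplies one dimension without any additional switching. Some care is needed, because all the vectors which define $E(u)$ may vanish at a control $u\in B_N$.

LEMMA 4.5. *Let $N\ge1$ and $J(\bar u)\le c<J(\hat u)$, where $\bar u,\hat u\in S_N$. Then $B_N\neq\emptyset$. If C1 and C2 hold on $B_N$, then for some $r\ge1$ there is $u'\in B_{N+2r}$ with $\dim E(u')\ge r+1$.*

*Proof.* Join $\hat u$ to $\bar u$ in $S_N$ by moving one switching time at a time. To do so, reduce each control to a constant by repeatedly moving its last switching to $T$, and join the two constants, if they differ, with one moving switching. Let $u$ be the first control on this path with $J(u)=c$. Then $u\in B_N$. Put $Q=\partial g(F(u))$.

The part of the path just before $u$ consists of controls $v_s\in S_N$, $0<s<s_0$, with $J(v_s)>c$. Each is obtained from $u$ by replacing a fixed value $a$ by a fixed value $b\neq a$ between a time $t_0$ and the time $t(s)=t_0\pm s$, the sign being fixed. The control $v_s$ switches between $a$ and $b$ at $t(s)$. Put

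$$\beta(s)=W_u(t(s);a,b),\qquad\ell(s)=\int_0^s|\beta|.$$

By C1, $\langle q,\beta(s)\rangle\le0$ on $Q$. Since $\Phi_u^{-1}$ is bounded, $\rho(v_s)=O(\ell(s))$. In particular $\ell(s)>0$, because $F(v_s)\ne F(u)$.

Choose $s_i\downarrow0$ so that $\ell(s_i)^{-1}\int_0^{s_i}\beta$ converges to a vector $\mu$. Then $\langle q,\mu\rangle\le0$ on $Q$, and by (2.1) and (4.2)

$$c<J(v_{s_i})=c+\ell(s_i)\max_{q\in Q}\langle q,\mu\rangle+o(\ell(s_i)).$$

Hence the set $P=\{q\in Q:\langle q,\mu\rangle=0\}$ is nonempty.

We now move $s_i$ to a point where $|\beta|$ is large compared with $\ell$ and $\beta$ is almost orthogonal to $P$. Choose a basis $q^1,\dots,q^\nu\in P$ of $\operatorname{span}P$, and put

$$\omega(s)=\ell(s)+\sum_j|\langle q^j,\beta(s)\rangle|=\ell(s)-\sum_j\langle q^j,\beta(s)\rangle .$$

Since $\int_0^{s_i}\ell\le s_i\ell(s_i)$ and $\langle q^j,\mu\rangle=0$, we can write

$$\int_0^{s_i}\omega=\varepsilon_i^2\,\ell(s_i),\qquad 0<\varepsilon_i\to0.$$

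For large $i$, consider the subinterval of $(0,s_i]$ on which $\ell\ge(1-\varepsilon_i)\ell(s_i)$. The integral of $|\beta|$ over it equals $\varepsilon_i\ell(s_i)$. It therefore contains a point $\sigma_i$ with

$$0<\omega(\sigma_i)\le\varepsilon_i|\beta(\sigma_i)|.$$

Put $\ell_i=\ell(\sigma_i)$. After passing to a subsequence, we have

$$\frac1{\ell_i}\int_0^{\sigma_i}\beta\to\mu,\qquad\frac{\ell_i}{|\beta(\sigma_i)|}\to0,\qquad\frac{\beta(\sigma_i)}{|\beta(\sigma_i)|}\to e\in P^\perp. \tag{4.5}$$

Apply Lemma 4.3 to $P$, with all $\tau_j\ne t_0$. For $q\in Q$, the numbers $\langle q,\mu\rangle$ and $\langle q,w\rangle$ are nonpositive and not both zero. For large $i$ the intervals $[\tau_j,\tau_j+\ell_i]$ do not meet the closed interval between $t_0$ and $t(\sigma_i)$. So (2.1) and (4.2) give

$$J\big(v_{\sigma_i}^{\ell_i}\big)=c+\ell_i\max_{q\in Q}\langle q,\mu+w\rangle+o(\ell_i)<c .$$

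Lemma 4.4, applied to the controls $v_{\sigma_i}$ with $\alpha_i=\ell_i$, provides $u_i\in B_{N+2r}$ such that each $w_j$ is a limit of vectors from $E(u_i)$.

The control $u_i$ still switches between $a$ and $b$ at $t(\sigma_i)$. Also $\rho(u_i)=O(\ell_i)$, so $x_{u_i}-x_u=O(\ell_i)$ uniformly. Thus $E(u_i)$ contains the vector

$$W_{u_i}(t(\sigma_i);a,b)=\Phi_{u_i}(t(\sigma_i))\,\Phi_u(t(\sigma_i))^{-1}\beta(\sigma_i)+O(\ell_i).$$

After division by $|\beta(\sigma_i)|$, these vectors tend to $e$, by (4.5). The vectors $e,w_1,\dots,w_r$ are linearly independent, since $e$ is a unit vector in $P^\perp$ and the $w_j$ are independent modulo $P^\perp$. Hence $\dim E(u_i)\ge r+1$ for large $i$. □

*Proof of Theorem 2.2.* Suppose that $J(\hat u)>c$ for some $\hat u\in S_N$.

First let $\kappa=2n-2$. Consider the integers $m\ge0$ for which there is a control

$$u\in B_{N+2m}\quad\text{with}\quad\dim E(u)\ge m+1.$$

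Such integers exist by Lemma 4.5, and none exceeds $n-1$. Take the largest one and a corresponding $u$. Since $u\in\mathcal L(c)\cap S_{N+2n-2}$, it satisfies C1 and C2. Apply Lemmas 4.3 and 4.4 with $P=Q$, as (4.4) permits. By (4.3), the vectors $w_j$ are independent modulo $E(u)$. For large $i$ we obtain

$$u_i\in B_{N+2(m+r)},\qquad\dim E(u_i)\ge m+r+1.$$

Since $r\ge1$, this contradicts the choice of $m$.

It remains to treat $\kappa=2k$, where $g$ is the maximum of $k$ functions of class $C^1$. Take $u\in B_N$, and again apply Lemmas 4.3 and 4.4 with $P=Q$. Now $r\le\dim\operatorname{span}Q\le k$, so the controls $u_i\in B_{N+2r}$ satisfy C1.

Choose $q_i\in\partial g(F(u_i))$. For such a function $g$, the map $\partial g$ is locally bounded and has closed graph, so a subsequence of $(q_i)$ converges to some $q\in Q$. By (4.3), $q_i\perp E(u_i)$. Passing to the limit gives $\langle q,w_j\rangle=0$ for every $j$, which contradicts $\langle q,w\rangle<0$. □

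## References

Clarke, F.H., Hiriart-Urruty, J.-B. and Ledyaev, Yu.S. (1998), On global optimality conditions for nonlinear optimal control problems, *J. Global Optimization* 13: 109–122.

Coron, J.-M., Deng, L. and Zhang, X. (2026), A Palais-Smale type condition for optimal control problems, arXiv:2610.13070.

Hiriart-Urruty, J.-B. and Ledyaev, Yu.S. (1996), A note on the characterization of the global maxima of a (tangentially) convex function over a convex set, *J. Convex Analysis* 3: 55–61.

Krener, A.J. (1974), A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, *SIAM J. Control* 12: 43–52.

Olivier, A., Haberkorn, T., Trélat, E., Bourgeois, E. and Handschuh, D.-A. (2017), Redundancy implies robustness for bang-bang strategies, arXiv:1707.02053.

Pshenichnyi, B.N. (1971), *Necessary Conditions for an Extremum*, Marcel Dekker, New York.

Strekalovskii, A.S. (1990), On problems of global extremum in nonconvex extremal problems, *Soviet Mathematics (Iz. VUZ)* 34: 82–90.

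Strekalovskii, A.S. (1995), On global maximum of a convex terminal functional in optimal control problems, *J. Global Optimization* 7: 75–91.

Stromquist, W. and Woodall, D.R. (1985), Sets on which several measures agree, *J. Mathematical Analysis and Applications* 108: 241–248.

Sussmann, H.J. (1976), Some properties of vector field systems that are not altered by small perturbations, *J. Differential Equations* 20: 292–315.

Warga, J. (1972), *Optimal Control of Differential and Functional Equations*, Academic Press, New York.
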